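# A necessary and sufficient condition for the existence of convergent deterministic methods for minimizing certain separable penalties under linear constraints in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $h(x)=\sum_i\varphi(x(i))$ over the solutions of a linear equation $Ax=b$ in $\ell^2$. Here $\varphi$ is finite, even and convex, $\varphi(0)=0$, and $\varphi(t)\ge ct^2$ near $0$ for some $c>0$. We prove that some deterministic method based on products with $A$ and $A^*$ converges to a minimizer on all feasible problems with $\|A\|\le1$ if and only if $\varphi$ is strictly convex near $0$. For operators with closed range, the condition becomes: $\varphi$ is strictly convex near $0$, or $\varphi(t)=O(t^2)$. In both cases, one explicit viscosity-proximal gradient method converges strongly whenever the condition holds. In particular, no deterministic method converges on all basis pursuit problems in $\ell^2$, even with exact projections onto the constraint set. We also treat noisy data for a fully known operator. In that setting the $\ell^1$ penalty always admits a convergent regularization. Total variation admits none if the kernel is a nonzero finite dimensional subspace of $W^{1,1}$ without nonzero constants.

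2020 *Mathematics Subject Classification*: primary 47J25; secondary 65J20, 65K10, 90C25.

*Key words and phrases*: proximal gradient algorithm, viscosity approximation, Meir–Keeler contraction, basis pursuit, total variation, regularization.

## 1. Introduction

Let $H=\ell^2$ be the real Hilbert space of square summable sequences $x=(x(i))_{i\ge1}$, with unit vectors $e_i$. We call $\varphi\colon\mathbb R\to[0,\infty)$ a *potential* if it is even and convex, $\varphi(0)=0$, and there is $c>0$ such that $\varphi(t)\ge ct^2$ for $|t|\le1$. Its *penalty* is

$$h(x)=\sum_{i=1}^\infty\varphi(x(i))\in[0,+\infty].$$

A potential is said to be

(1) *strictly convex near the origin* if it is strictly convex on $(-\rho,\rho)$ for some $\rho>0$;

(2) *quadratically bounded* if $\limsup_{t\to0}\varphi(t)/t^2<\infty$.

**Example 1.1.** The Huber potential, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise, has both properties, although its penalty is not strictly convex. The potential $|t|^p$, $1<p<2$, has only the first property. The potential $|t|$ has neither.

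**Example 1.2.** Let $\varphi\in C^1$ satisfy $\varphi(0)=0$ and $\varphi'(t)=\int_0^t1_B$, where $B=\bigcup_{k\ge0}\{2^{-2k-1}<|t|<2^{-2k}\}$. Then $t^2/6\le\varphi(t)\le t^2/2$ on $[-1,1]$, and $h$ has a Lipschitz gradient. This potential has only the second property.

Consider the problem

$$\text{minimize } h(x)\quad\text{subject to}\quad Ax=b.\tag{1.1}$$

We call $(A,b)$ *admissible* if $A\colon H\to H$ is linear, $\|A\|\le1$ and $b\in A(\operatorname{dom}h)$. We write $\Omega=\{x:Ax=b\}$, and denote the solution set of (1.1) by $S$ and its optimal value by $h^*$. For $\varphi(t)=|t|$, problem (1.1) is basis pursuit.

The set $\Omega$ consists of the minimizers of $g(x)=\frac12\|Ax-b\|^2$, so (1.1) is a selection problem. The viscosity method of Moudafi [15] makes such a selection by means of a contraction $f$ and converges strongly to the fixed point of $P_\Omega f$. Suzuki [19] extended the method to Meir–Keeler contractions. Jolaoso, Abass and Mewomo [11] combined Meir–Keeler viscosity with inertia and proximal gradient steps for a sum $g+h$, in order to obtain strong convergence of the whole sequence.

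If the selection is to be made by $h$, its weight must vanish. This leads to iterations of the form

$$x_{n+1}=\operatorname{prox}_{\mu_nh}\big(x_n-\nabla g(x_n)\big),\qquad\mu_n\to0.\tag{1.2}$$

For such schemes in finite dimensions, Cabot [7], Solodov [18] and Latafat et al. [12] proved that the distance to the solution set tends to zero. Recently, Boţ et al. [5] obtained weak convergence in Hilbert space, also with Nesterov inertia. They assume a growth condition of Attouch–Czarnecki type [2] and a subdifferential qualification condition. Without such hypotheses, the standard theorems of variational regularization give convergence along subsequences, and convergence of the whole sequence when the solution is unique; see [8, 9, 10].

On the negative side, Zhang et al. [22] showed that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. Bastounis, Hansen and Vlačić [4] proved that a prescribed accuracy cannot always be guaranteed in basis pursuit with inexact input. Neither result excludes a method that converges on every problem at an unknown speed, as the viscosity method does for $h=\|\cdot\|^2$.

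In this paper we determine the potentials for which such a deterministic method exists (Theorem 3.5).

- On the class of all admissible pairs, it exists exactly when $\varphi$ is strictly convex near the origin.
- On the class of pairs for which $A$ has closed range, it exists exactly when $\varphi$ is strictly convex near the origin or quadratically bounded.

In the positive cases it suffices to add a viscosity term to (1.2). No uniqueness or source condition is needed. In the negative cases every deterministic method based on products with $A$ and $A^*$ fails on some problem, however its steps are chosen. In Section 4 we apply this to splitting methods. We then show that full knowledge of the operator removes the obstruction for $\ell^1$ regularization of noisy data, but not in general for total variation.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_C$ for the projection onto a closed convex set $C$. The mapping $\operatorname{prox}_{\mu h}=(I+\mu\partial h)^{-1}$ is nonexpansive.

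**Definition 2.1.** A *method* is a deterministic procedure of the following kind. It is given $\varphi$ and $b$. At step $n$ it chooses $q_n\in H$, receives the exact vectors $Aq_n$ and $A^*q_n$, and outputs $x_n\in H$. Queries and outputs are arbitrary functions of the information received so far.

No continuity, computability or memory restriction is imposed. In particular, a method may evaluate $h$ and its proximal mappings freely. An algorithm that uses finitely many products in each iteration becomes a method if its outputs are repeated.

**Lemma 2.2.** *Let $\varphi$ be a potential.*

(i) *The sublevel sets of $h$ are convex and weakly compact. Hence $S$ is nonempty, closed and convex for every admissible pair.*

(ii) *If $x_n\rightharpoonup x$ and $\limsup h(x_n)\le h(x)<\infty$, then $x_n\to x$.*

(iii) *Suppose that $\varphi$ is not quadratically bounded, and let $E=\operatorname{span}(\operatorname{dom}h)$. For every infinite $J\subset\mathbb N$, the space $E\cap\ell^2(J)$ has infinite codimension in $\ell^2(J)$.*

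**Proof.** Convexity gives $\varphi(t)\ge c\min\{t^2,|t|\}$, so

$$\|x\|^2\le h(x)/c+(h(x)/c)^2.\tag{2.1}$$

Also, $h$ is the supremum of its weakly continuous partial sums. This proves (i).

For (ii), let $\varepsilon>0$ and choose $k$ with $\sum_{i>k}\varphi(x(i))<\varepsilon$. The first $k$ coordinates converge, so $\sum_{i>k}\varphi(x_n(i))<\varepsilon$ for large $n$. Apply (2.1) to these tails and let $\varepsilon\to0$.

For (iii), note that $x\in E$ exactly when $h(\theta x)<\infty$ for some $\theta>0$. Choose $r_k>0$ with $r_k^2\le8^{-k}$ and $\varphi(r_k)\ge8^kr_k^2$, and integers $N_k$ with $8^{-k}\le N_kr_k^2\le2\cdot8^{-k}$. Let $x$ consist of disjoint blocks, the $k$-th having $N_k$ entries equal to $2^kr_k$. Then $x\in H$, while

$$h(\theta x)\ge\sum_{k:\,2^k\theta\ge1}N_k\varphi(r_k)=\infty\qquad(\theta>0).$$

Infinitely many disjointly supported copies of $x$ fit in $\ell^2(J)$, and they are linearly independent modulo $E$. □

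A mapping $f\colon H\to H$ is a *Meir–Keeler contraction* if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$. Such a mapping is nonexpansive.

**Lemma 2.3** ([14, 19]). *A Meir–Keeler contraction $f$ on $H$ has exactly one fixed point. For each $\varepsilon>0$ there is $r\in(0,1)$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 2.4** ([21]). *Let $s_n\ge0$, $\theta_n\in(0,1)$ and $\sum\theta_n=\infty$. If $s_{n+1}\le(1-\theta_n)s_n+o(\theta_n)$, then $s_n\to0$.*

**Lemma 2.5.** *If $D$ is a dense subspace of $H$ and $F$ is a finite dimensional subspace, then $D\cap F^\perp$ is dense in $F^\perp$.*

**Proof.** Since $P_FD=F$, there is a linear $L\colon F\to D$ with $P_FL=I$. If $d_n\in D$ and $d_n\to x\in F^\perp$, then $d_n-LP_Fd_n$ lies in $D\cap F^\perp$ and tends to $x$. □

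**Lemma 2.6.** *Given $g_1,\dots,g_r\in L^1(\mathbb R)$, there are Borel functions $\varepsilon_n\colon\mathbb R\to\{-1,1\}$ that tend to $0$ weak\* in $L^\infty(\mathbb R)$ and satisfy $\int\varepsilon_ng_i=0$ for all $n$ and $i$.*

**Proof.** By Lyapunov's theorem [17, Theorem 5.5], a nonatomic measure with values in a finite dimensional space has convex range. Hence any finite family in $L^1(\mathbb R)$ is annihilated by a function with values $\pm1$. Apply this to $g_1,\dots,g_r$ together with the first $n$ terms of a dense sequence in $L^1(\mathbb R)$. □

## 3. Main result

We first prove convergence of a viscosity-proximal gradient method, and then show that its hypotheses are necessary for every method. Put

$$\mu_n=n^{-1/4},\qquad\alpha_n=\tfrac12n^{-3/8},\qquad\lambda_n=\alpha_n/\mu_n=\tfrac12n^{-1/8}.$$

We use the following conditions:

(C1) $\varphi$ is strictly convex near the origin;

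(C2) $\varphi$ is quadratically bounded and $A$ has closed range.

**Lemma 3.1.** *Let $\varphi$ be a potential, $(A,b)$ an admissible pair and $u\in H$. Let $p_n$ be the minimizer of*

$$\frac1{2\mu_n}\|Ax-b\|^2+h(x)+\frac{\lambda_n}2\|x-u\|^2.\tag{3.1}$$

*Then $\operatorname{dist}(p_n,S)\to0$ and $\|p_{n+1}-p_n\|=o(\alpha_n)$. If* (C1) *or* (C2) *holds, then $p_n\to P_Su$.*

**Proof.** Let $\bar x=P_Su$. Comparing $p_n$ with $\bar x$ gives

$$\frac1{2\mu_n}\|Ap_n-b\|^2+h(p_n)+\frac{\lambda_n}2\|p_n-u\|^2\le h^*+\frac{\lambda_n}2\|\bar x-u\|^2.\tag{3.2}$$

Thus $Ap_n\to b$ and $\limsup h(p_n)\le h^*$. By Lemma 2.2, $\{p_n\}$ is bounded, and each of its subsequences has a further subsequence converging strongly to a point of $S$. Hence $\operatorname{dist}(p_n,S)\to0$.

Put $G_n(x)=\mu_n^{-1}A^*(Ax-b)+\lambda_n(x-u)$. This mapping is $\lambda_n$-strongly monotone, and $-G_n(p_n)\in\partial h(p_n)$. Monotonicity of $\partial h$ and boundedness of $\{p_n\}$ give

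$$\lambda_n\|p_{n+1}-p_n\|\le\|G_{n+1}(p_{n+1})-G_n(p_{n+1})\|=O(n^{-3/4}).$$

Therefore $\|p_{n+1}-p_n\|=O(n^{-5/8})=o(\alpha_n)$.

Now let $p_n\to p\in S$ along a subsequence. It remains to prove that $\|p-u\|\le\|\bar x-u\|$, since this forces $p=\bar x$.

**Case I:** (C1) holds. Put $z=\bar x-p$ and $F=\{i:z(i)\ne0\}$. The function $h$ is constant on $[p,\bar x]$ and each summand is convex. So for $i\in F$, $\varphi$ is affine between $p(i)$ and $\bar x(i)$, with some slope $s_i$. Since $p(i)$ and $\bar x(i)$ tend to $0$ as $i\to\infty$, condition (C1) shows that $F$ is finite. Moreover,

$$\sum_{i\in F}s_iz(i)=h(\bar x)-h(p)=0.$$

For large $n$ in the subsequence and all $i\in F$, the number $p_n(i)+z(i)/2$ lies strictly between $p(i)$ and $\bar x(i)$. Thus $s_i$ is a subgradient of $\varphi$ at that number, and

$$\varphi\big(p_n(i)+z(i)/2\big)\le\varphi(p_n(i))+s_iz(i)/2.$$

Summing gives $h(p_n+z/2)\le h(p_n)$. Since $Az=0$ and $p_n$ minimizes (3.1), it follows that $\|p_n-u\|\le\|p_n+z/2-u\|$. In the limit,

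$$\|p-u\|\le\tfrac12\|p-u\|+\tfrac12\|\bar x-u\|,$$

as required.

**Case II:** (C2) holds. Now $h$ is bounded on bounded sets, and hence Lipschitz on bounded sets. Since $A$ has closed range, $\|x-P_\Omega x\|$ is at most a constant times $\|Ax-b\|$. Thus, for some $K$,

$$h^*\le h(P_\Omega p_n)\le h(p_n)+K\|Ap_n-b\|.$$

Insert this in (3.2) and use $Kr-r^2/(2\mu_n)\le K^2\mu_n/2$. We obtain

$$\|p_n-u\|^2\le\|\bar x-u\|^2+K^2\mu_n/\lambda_n,$$

and $\mu_n/\lambda_n\to0$. □

To pass from the path to an explicit algorithm, we use the tracking principle of iterative regularization [3] and Suzuki's reduction of a viscosity mapping to a constant anchor [19]. The condition on the inertial term is the one used in [11].

**Theorem 3.2.** *Let $\varphi$ be a potential and $(A,b)$ an admissible pair satisfying* (C1) *or* (C2). *Let $f\colon H\to H$ be a Meir–Keeler contraction. For $x_0,x_1\in H$, define*

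$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt] x_{n+1}=\operatorname{prox}_{\mu_nh}\big(\alpha_nf(y_n)+(1-\alpha_n)y_n-A^*(Ay_n-b)\big),\quad n\ge1,\end{cases}\tag{3.3}$$

*where $\beta_n\ge0$ and $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Then $\{x_n\}$ converges strongly to the unique point $\bar x\in S$ with $\bar x=P_Sf(\bar x)$.*

**Proof.** The mapping $P_Sf$ is a Meir–Keeler contraction, so $\bar x$ exists and is unique. Apply Lemma 3.1 with $u=f(\bar x)$. Then $p_n\to\bar x$, and the optimality condition for (3.1) reads

$$p_n=\operatorname{prox}_{\mu_nh}\big(\alpha_nu+(1-\alpha_n)p_n-A^*(Ap_n-b)\big).$$

Since $\|A\|\le1$ and $\alpha_n\le1/2$, we have $\|(1-\alpha_n)I-A^*A\|\le1-\alpha_n$. Hence

$$\|x_{n+1}-p_n\|\le(1-\alpha_n)\|y_n-p_n\|+\alpha_n\|f(y_n)-u\|.\tag{3.4}$$

Put $d_n=\|x_n-p_n\|$. Both $\|y_n-x_n\|$ and $\|p_{n+1}-p_n\|$ are $o(\alpha_n)$, and $f(p_n)\to u$. Therefore

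$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\|f(x_n)-f(p_n)\|+o(\alpha_n).$$

Fix $\varepsilon>0$ and take $r$ from Lemma 2.3. Then $\|f(x_n)-f(p_n)\|\le\varepsilon+r(d_n-\varepsilon)^+$, so

$$(d_{n+1}-\varepsilon)^+\le\big(1-(1-r)\alpha_n\big)(d_n-\varepsilon)^++o(\alpha_n).$$

Lemma 2.4 gives $\limsup d_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to\bar x$. □

We turn to necessity. The next lemma gives a segment on which $h$ is constant. Releasing a single remote coordinate breaks this tie, and it can be broken in either direction.

**Lemma 3.3.** *Suppose that the potential $\varphi$ is not strictly convex near the origin. There are $a,z\in H$, with $a,a+z\in\operatorname{dom}h$ and $z(1)\ne0$, that have the following property. Put*

$$\tau(x)=\frac{x(1)-a(1)}{z(1)}.$$

*For each $\sigma\in\{-1,1\}$ there are infinitely many $j\notin3\mathbb N$ for which one can choose $m\in\mathbb R$ so that the plane $\Pi=a+\operatorname{span}\{z,e_j\}$*

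(i) *contains a point at which $h<m$;*

(ii) *does not meet $Z=\{x:h(x)\le m,\ \sigma\tau(x)\le1/2\}$.*

**Proof.** Choose $0<s_k<t_k\le2^{-k}$ such that $\varphi$ is affine on $[s_k,t_k]$. Define

$$a(3k-2)=a(3k-1)=\frac{s_k+t_k}2,\qquad z(3k-2)=-z(3k-1)=\frac{t_k-s_k}2,$$

and $a(3k)=z(3k)=0$. Since $\varphi(t_k)\le\varphi(1)t_k$, we have $h(a+rz)=h(a)<\infty$ for $|r|\le1$.

Let $k\ge2$. Take $j=3k-2$ if $\sigma=1$ and $j=3k-1$ if $\sigma=-1$, so that $\sigma z(j)>0$. The function

$$\psi(r)=\sum_{i\ne j}\varphi\big(a(i)+r\sigma z(i)\big)$$

is convex, with values in $[0,\infty]$. On $[-1,1]$ it equals $h(a)-\varphi(a(j)+r\sigma z(j))$. This is strictly decreasing in $r$, because $\varphi$ is strictly increasing on $[0,\infty)$. By convexity, $\psi(r)\ge\psi(1/2)>\psi(1)$ for every $r\le1/2$.

Choose $m\in(\psi(1),\psi(1/2))$. A point $x=a+r\sigma z+se_j$ satisfies $\sigma\tau(x)=r$ and $h(x)\ge\psi(r)$, with equality when $x(j)=0$. Both assertions follow. □

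The next proof uses a resisting oracle, as in the complexity theory of linear equations [16]. Here the construction runs for infinitely many steps. It keeps a good feasible point hidden from the method, so that this point can later be made infeasible without changing any earlier answer.

**Theorem 3.4.** *Suppose that the potential $\varphi$ is not strictly convex near the origin. For every method there is an admissible pair $(A,b)$ such that $\{x_n(1)\}$ does not converge to the first coordinate of any point of $S$. Moreover:*

(K) *$A$ can be chosen compact, self-adjoint and positive semidefinite;*

(P) *if $\varphi$ is not quadratically bounded, $A$ can instead be chosen to be an orthogonal projection.*

**Proof.** Take $a$, $z$ and $\tau$ from Lemma 3.3. Put $E=H$ in case (K) and $E=\operatorname{span}(\operatorname{dom}h)$ in case (P). Let $D$ be the dense subspace of vectors that have only finitely many nonzero coordinates outside $3\mathbb N$.

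We choose vectors $\omega_1,\omega_2,\ldots\in D$ successively and define

$$Ax=\sum_i\langle x,\omega_i\rangle\omega_i.\tag{3.5}$$

At each moment, $W$ denotes the span of the vectors $\omega_i$ already chosen. Since $W\subset D$ is finite dimensional,

$$e_j\perp W\quad\text{for all sufficiently large }j\notin3\mathbb N.\tag{3.6}$$

We also keep a growing finite dimensional subspace $V$, initially $\mathbb Rz$. Each new vector $\omega_i$ will be orthogonal to the current $V$. In particular, $z\perp W$ at all times. To *append* such a nonzero vector means the following:

- in case (K), scale it to have norm $2^{-i}$ and add it to $W$;
- in case (P), scale it to have norm $1$ and add it to both $W$ and $V$.

Thus $A$ is compact, self-adjoint and positive semidefinite in case (K). In case (P) the $\omega_i$ are orthonormal, so $A$ is an orthogonal projection. In both cases $\|A\|\le1$ and $\ker A=\{\omega_1,\omega_2,\dots\}^\perp$.

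Once a vector $q$ belongs to $V$, all later terms of (3.5) vanish at $q$. So $Aq=A^*q$ is already determined at that moment. We shall preserve the property

$$V\cap W^\perp\cap E=\mathbb Rz,\tag{3.7}$$

which holds initially.

*Step 1: answering a query.* Let $q$ be a query. If $q\in V$, the answer is determined and nothing is changed. Suppose that $q\notin V$. During the phases described in Step 2, we hold a number $m$ and a *witness* $w$ satisfying

$$w\perp W,\qquad h(a+w)<m.\tag{3.8}$$

By (3.6), there is $e_j\perp W$ outside $V+\operatorname{span}\{q,w\}$. Replace $w$ by $w+\eta e_j$, with $\eta\ne0$ so small that (3.8) persists. This is possible because $\varphi$ is continuous. Now $w\notin V+\mathbb Rq$, and therefore $q\notin V+\mathbb Rw$. If no witness has been chosen yet, put $w=0$, and the last relation holds as well.

Let $L=D\cap(V+\mathbb Rw)^\perp$. By Lemma 2.5, $L\cap q^\perp$ is a proper subspace of $L$. In case (P), $L\cap(E+V+\mathbb Rq)$ is also proper. Indeed, $L$ contains a subspace of finite codimension in $\ell^2(3\mathbb N)$, so the inclusion $L\subset E+V+\mathbb Rq$ would contradict Lemma 2.2(iii). A vector space is not the union of two proper subspaces. Hence we can choose $\omega\in L$ with

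$$\langle\omega,q\rangle\ne0,\qquad\text{and, in case (P),}\quad\omega\notin E+V+\mathbb Rq.\tag{3.9}$$

Append $\omega$, add $q$ to $V$, and return the answer, which is now determined.

Property (3.8) persists because $\omega\perp w$. To check (3.7), write an element of the new intersection as $v+sq+t\omega$, where $v$ lies in the old $V$ and $t=0$ in case (K). In case (P), membership in $E$ and (3.9) force $t=0$. Orthogonality to $\omega$ then forces $s=0$. The old property (3.7) gives $v\in\mathbb Rz$.

Before starting the method, we apply this step to $q=a$. This determines $b=Aa$, which we give to the method. The final pair is admissible and has $\Omega=a+\ker A$.

*Step 2: opening a phase of sign $\sigma$.* Choose $j$, $m$, $\Pi$ and $Z$ as in Lemma 3.3, with $e_j\perp W$. The set

$$Z'=Z\cap(a+W^\perp)$$

is convex and weakly compact. We claim that it does not meet $a+V+\mathbb Re_j$. Suppose that $x=a+v+se_j\in Z'$ with $v\in V$. Since $x$, $a$ and $e_j$ belong to $\operatorname{dom}h$, we have $v\in V\cap W^\perp\cap E$. By (3.7), $x\in\Pi$, contrary to Lemma 3.3(ii).

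If $Z'\neq\emptyset$, strong separation gives a vector $\omega\perp V+\mathbb Re_j$ such that

$$\inf_{x\in Z'}\langle\omega,x-a\rangle>0.$$

Since $Z'$ is bounded, Lemma 2.5 allows us to take $\omega\in D$. Append it. As $\omega$ is orthogonal to the old $V$, the space $V\cap W^\perp$ is unchanged, so (3.7) persists. If $Z'=\emptyset$, append nothing. In either case, whatever is done later,

$$\Omega\cap Z=\emptyset.\tag{3.10}$$

Discard any previous witness. By Lemma 3.3(i), there is $w\in\operatorname{span}\{z,e_j\}$ with $h(a+w)<m$. It satisfies (3.8) and becomes the new witness.

*Step 3: running the method.* Open a phase of sign $1$ and answer queries by Step 1. As soon as an output produced during a phase of sign $\sigma$ satisfies $\sigma\tau(x_n)>1/2$, end that phase and open one of sign $-\sigma$. All answers agree with the final operator (3.5). Since the method is deterministic, the resulting sequence is its run on $(A,b)$.

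**Case I:** There are infinitely many phases. Then $\tau(x_n)>1/2$ infinitely often and $\tau(x_n)<-1/2$ infinitely often. So $\{x_n(1)\}$ diverges.

**Case II:** Some phase, with sign $\sigma$ and level $m$, never ends. By (3.8) and Lemma 2.2(i), its successive witnesses have a weak cluster point $w$ with $h(a+w)\le m$. Each $\omega_i$ is orthogonal to all sufficiently late witnesses, so $w\in\ker A$. Hence $h^*\le m$. By (3.10), every $x\in S$ then satisfies $\sigma\tau(x)>1/2$. On the other hand, $\sigma\tau(x_n)\le1/2$ for all large $n$. This proves the assertion. □

Combining the two theorems gives the characterization.

**Theorem 3.5.** *Let $\varphi$ be a potential.*

(a) *The following are equivalent:*

1. *$\varphi$ is strictly convex near the origin;*
2. *algorithm* (3.3), *with $f$ and $\beta_n$ as in Theorem 3.2, converges strongly to a point of $S$ for every admissible pair;*
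3. *some method converges coordinatewise to a point of $S$ for every admissible pair with $A$ compact.*

(b) *The following are equivalent:*

1. *$\varphi$ is strictly convex near the origin or quadratically bounded;*
2. *the same algorithm converges strongly to a point of $S$ for every admissible pair for which $A$ has closed range;*
3. *some method converges coordinatewise to a point of $S$ for every admissible pair with $A$ an orthogonal projection.*

**Proof.** In each part, Theorem 3.2 gives 1 ⇒ 2. Algorithm (3.3) with $f=0$, $\beta_n=0$ and $x_0=x_1=0$ is a method, so 2 ⇒ 3. Theorem 3.4 gives 3 ⇒ 1. □

**Remark 3.6.** The obstruction concerns convergence to a point. For a constant mapping $f=u$, inequality (3.4) and Lemmas 2.4 and 3.1 give $\operatorname{dist}(x_n,S)\to0$ for every potential and every admissible pair. Note also that the pair in Theorem 3.4 depends on the method, and that the theorem makes no assertion about randomized methods.

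## 4. Applications and examples

### 4.1 Application to basis pursuit and splitting methods

If $A$ is an orthogonal projection, then $P_\Omega x=x-Ax+b$. Thus a projection onto $\Omega$ costs one query. Theorem 3.4 with $\varphi(t)=|t|$ gives the following result.

**Corollary 4.1.** *Consider a deterministic algorithm that accesses a closed affine subspace $\Omega\subset\ell^2$ through finitely many exact projections in each iteration. There is such a subspace, meeting $\ell^1$, for which the iterates do not converge weakly to a minimizer of $\|\cdot\|_1$ on $\Omega$.*

This covers Douglas–Rachford splitting, primal-dual methods and iterative thresholding with vanishing thresholds, under any deterministic rules for stepsizes, inertia, averaging and restarts that use only this access to $\Omega$. The same statement holds for the nuclear norm on Hilbert–Schmidt operators, by placing $\Omega$ in the diagonal.

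In Corollary 4.1 the lower level function is $g=\frac12\operatorname{dist}(\cdot,\Omega)^2$, which has quadratic growth. So the qualification condition in [5] cannot simply be omitted, for the algorithms studied there or for any other method. In Example 1.2 the penalty is smooth, so that condition holds automatically. Case (K) then shows that the growth hypothesis cannot simply be omitted either, even for least squares.

### 4.2 Application to regularization with a known operator

We now ask whether the obstruction remains when $A$ is fully known but the data are noisy. Let $A$ be a bounded linear operator between Hilbert spaces and $h$ a penalty. Let $S(b)$ be the set of minimizers of $h$ on $\{x:Ax=b\}$.

A *convergent regularization* is a family of arbitrary mappings $R_\delta$, $\delta>0$, with the following property. Whenever $b\in A(\operatorname{dom}h)$, $\delta_k\to0$ and $\|b_k-b\|\le\delta_k$, the sequence $R_{\delta_k}(b_k)$ converges weakly to a point of $S(b)$. The mappings may depend on $A$ in any way.

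For $h=\|\cdot\|_1$, define

$$M=\{x\in\ell^1:\|x+z\|_1\ge\|x\|_1\ \text{for all }z\in\ker A\cap\ell^1\}.$$

**Theorem 4.2.** *Let $A$ be any bounded linear operator from $\ell^2$ into a Hilbert space, and let $h=\|\cdot\|_1$. Choose*

$$R_\delta(b')\in\operatorname{argmin}\big\{\|x\|_1+\|x\|^2:x\in M,\ \|Ax-b'\|\le\delta\big\},$$

*with $R_\delta(b')=0$ if the constraint set is empty. This is a convergent regularization. The convergence is strong, and the limit is $P_{S(b)}0$.*

**Proof.** Let $x_k\rightharpoonup x$ with $\sup\|x_k\|_1<\infty$, and let $z\in\ell^1$. Dominated convergence gives

$$\|x_k+z\|_1-\|x_k\|_1=\sum_i\big(|x_k(i)+z(i)|-|x_k(i)|\big)\longrightarrow\|x+z\|_1-\|x\|_1,$$

as in the Brézis–Lieb lemma [6]. So $M$ meets each closed $\ell^1$ ball in a weakly compact set, and $R_\delta$ is well defined. Moreover, $M\cap\{x:Ax=b\}=S(b)$.

Put $\Psi(x)=\|x\|_1+\|x\|^2$, $\bar x=P_{S(b)}0$ and $x_k=R_{\delta_k}(b_k)$. The point $\bar x$ satisfies the constraints defining $x_k$, so $\Psi(x_k)\le\Psi(\bar x)$. Every weak cluster point $p$ therefore lies in $S(b)$ and satisfies $\Psi(p)\le\Psi(\bar x)$. Since $\|\cdot\|_1$ is constant on $S(b)$, we get $p=\bar x$. Lemma 2.2(ii), applied to the potential $|t|+t^2$, gives $x_k\to\bar x$. □

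The set $M$ depends only on the summable vectors in $\ker A$. These are the vectors that property (3.7) conceals from the method in case (P).

For total variation, even full knowledge of the kernel does not suffice. The proof below follows the principle behind Vinokurov's link between regularizability and the first Baire class [20]. The use of Lyapunov's theorem to balance signs is classical in $L^1$ approximation; see [13] for the related absence of continuous metric selections.

**Theorem 4.3.** *Let $X$ be a bounded connected open subset of $\mathbb R^d$, or a flat torus, and let $h=\operatorname{TV}$ be the total variation on $L^2(X)$. Let $A$ be a bounded linear operator from $L^2(X)$ into a Hilbert space. Suppose that $N=\ker A$ is a finite dimensional subspace of $W^{1,1}(X)$ containing no nonzero constant. Then a convergent regularization exists if and only if $N=\{0\}$.*

**Proof.** Since $\operatorname{TV}$ is a norm on $N$, the sets $S(b)$ are nonempty. If $N=\{0\}$, the classical Tikhonov mappings $(A^*A+\delta I)^{-1}A^*$ converge to the unique solution.

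Suppose that $N\ne\{0\}$. Fix a basis $z_1,\dots,z_r$ of $N$ and a nonzero $\zeta\in N$. Put $G=\{\nabla\zeta\ne0\}$. Let $\nu=\nabla\zeta/|\nabla\zeta|$ on $G$ and $\nu=0$ elsewhere.

For a bounded Borel function $\psi$ on $\mathbb R$, define

$$(U\psi)(x)=\int_0^{\zeta(x)}\psi(s)\,ds.$$

We use two standard facts [1, Proposition 3.92 and Theorem 3.99]. First, $G\cap\zeta^{-1}(B)$ is null whenever $B\subset\mathbb R$ is null. Second, $U\psi\in W^{1,1}(X)$ and $\nabla U\psi=\psi(\zeta)\nabla\zeta$. Clearly $U1=\zeta$ and $|U\psi|\le\|\psi\|_\infty|\zeta|$. By dominated convergence, $U$ maps weak\* null sequences to sequences that tend to zero in $L^2(X)$.

Let $\rho=1+\sum_i|\nabla z_i|$, and define

$$\Lambda\psi=\Big(\int_G\psi(\zeta)\,\nu\cdot\nabla z_i\Big)_{i},\qquad Q\psi=\Big(\int_G\psi(\zeta)\,\frac{\nabla z_i\cdot\nabla z_j}{\rho}\Big)_{i,j}.$$

By the first fact and the Radon–Nikodym theorem, each entry has the form $\int_{\mathbb R}\psi g$ with $g\in L^1(\mathbb R)$. So Lemma 2.6 applies to these functionals.

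*Step 1: a criterion for uniqueness.* We claim that if

$$\Lambda(\operatorname{sgn}\psi)=0\quad\text{and}\quad Q1_{\{\psi=0\}}=\theta\,Q1\ \text{ for some }\theta>0,\tag{4.1}$$

then $u=U\psi$ is the only element of $S(Au)$. Here $\operatorname{sgn}0=0$.

Put $\xi=\operatorname{sgn}(\psi(\zeta))\,\nu$. For $z=\sum c_iz_i\in N$,

$$\operatorname{TV}(u+z)\ge\int_X\xi\cdot(\nabla u+\nabla z)=\operatorname{TV}(u).$$

If equality holds, then $\nabla u+\nabla z=0$ almost everywhere on $\{\xi=0\}$. On that set $\nabla u=0$. Hence $\nabla z$ vanishes on $X\setminus G$ and on $G\cap\{\psi(\zeta)=0\}$. The latter gives $c^{\mathsf T}(Q1_{\{\psi=0\}})c=0$. By (4.1), $c^{\mathsf T}(Q1)c=0$, so $\nabla z$ vanishes on all of $G$. Thus $z$ is constant, and $z=0$.

*Step 2: nearby data with distant solutions.* By repeated halving with Lemma 2.6, choose disjoint Borel sets $B_1,B_2,\ldots\subset\mathbb R$ with $Q1_{B_k}=2^{-k}Q1$. Adding the remaining set to $B_1$ preserves these identities, so we may assume that the $B_k$ partition $\mathbb R$. Put $B_0=\emptyset$. Choose a Borel function $\sigma_0\colon\mathbb R\to\{-1,1\}$ with $\Lambda(\sigma_01_{B_k})=0$ for all $k$. Let $\psi_0=2\sigma_0$ and $t_k=(-1)^k$.

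For $k\ge1$, define

$$\psi_k=\psi_{k-1}+\varepsilon_k\big(7\cdot1_{B_{k-1}}+(\psi_0+t_k)1_{B_k}\big),$$

where $\varepsilon_k\colon\mathbb R\to\{-1,1\}$ is a Borel function satisfying

$$\Lambda(\varepsilon_k1_{B_{k-1}})=0,\qquad\Lambda(\varepsilon_k\sigma_01_{B_k})=0,\qquad Q(\varepsilon_k1_{B_k})=0.\tag{4.2}$$

By Lemma 2.6, we can also make $\|U\psi_k-U\psi_{k-1}\|_{L^2}$ as small as we wish. The blocks have the following form.

- On $B_j$ with $j>k$, we have $\psi_k=2\sigma_0$, so $\operatorname{sgn}(\psi_k+t_k)=\sigma_0$.
- On $B_k$, we have $|\psi_k|\le5$ and $\psi_k+t_k=(1+\varepsilon_k)(\psi_0+t_k)$. The sign of this function is $\sigma_0(1+\varepsilon_k)/2$.
- On $B_j$ with $j<k$, we have $\psi_k=\psi_j+7\varepsilon_{j+1}$. So $2\le|\psi_k|\le12$ and $\operatorname{sgn}(\psi_k+t_k)=\varepsilon_{j+1}$.

Summing over the blocks and using (4.2), we see that $\psi_k+t_k$ satisfies (4.1) with $\theta=2^{-k-1}$. Since $A\zeta=0$, the data $b_k=AU\psi_k$ have

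$$S(b_k)=\{u_k\},\qquad u_k=U\psi_k+(-1)^k\zeta.$$

*Step 3: the contradiction.* Suppose that $\{R_\delta\}$ is a convergent regularization. After constructing $\psi_k$, apply the definition to the exact data $b_k$. This gives $\delta_k\in(0,1/k]$ with

$$|\langle R_{\delta_k}(b_k)-u_k,\zeta\rangle|\le1/k.$$

Then choose $\varepsilon_{k+1}$ so that

$$(1+\|A\|)\,\|U\psi_{k+1}-U\psi_k\|_{L^2}\le2^{-k}\min_{j\le k}\delta_j.$$

The sequence $U\psi_k$ converges in $L^2(X)$ to some $u$, and $\operatorname{TV}(u)\le12\operatorname{TV}(\zeta)$ by lower semicontinuity. Thus $b=Au\in A(\operatorname{dom}h)$, and $\|b_k-b\|\le\delta_k$ for every $k\ge1$. However,

$$\langle R_{\delta_k}(b_k),\zeta\rangle=\langle u,\zeta\rangle+(-1)^k\|\zeta\|_{L^2}^2+o(1).$$

Hence $R_{\delta_k}(b_k)$ does not converge weakly, a contradiction. □

**Example 4.4.** Let $A$ be convolution on a torus with a real integrable function of nonzero mean. Suppose that its Fourier coefficients vanish at finitely many frequencies, and at one at least. Then $\ker A$ is a nonzero finite dimensional space of trigonometric polynomials of mean zero. By Theorem 4.3, this deblurring problem has no convergent regularization for total variation. So for this operator, the passage to subsequences in convergence theorems such as those of [10] cannot be avoided by any parameter choice rule or by any other reconstruction procedure.

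## References

[1] Ambrosio, L., Fusco, N., Pallara, D., *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] Attouch, H., Czarnecki, M.-O., *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations **248** (2010), 1315–1344.

[3] Bakushinsky, A., Goncharsky, A., *Ill-Posed Problems: Theory and Applications*, Kluwer, Dordrecht, 1994.

[4] Bastounis, A., Hansen, A.C., Vlačić, V., *The extended Smale's 9th problem*, arXiv:2110.15734.

[5] Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A., *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389.

[6] Brézis, H., Lieb, E., *A relation between pointwise convergence of functions and convergence of functionals*, Proc. Amer. Math. Soc. **88** (1983), 486–490.

[7] Cabot, A., *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim. **15** (2005), 555–572.

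[8] Daubechies, I., Defrise, M., De Mol, C., *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math. **57** (2004), 1413–1457.

[9] Grasmair, M., Haltmeier, M., Scherzer, O., *Sparse regularization with $l^q$ penalty term*, Inverse Problems **24** (2008), 055020.

[10] Hofmann, B., Kaltenbacher, B., Pöschl, C., Scherzer, O., *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems **23** (2007), 987–1010.

[11] Jolaoso, L.O., Abass, H.A., Mewomo, O.T., *A viscosity-proximal gradient method with inertial extrapolation for solving certain minimization problems in Hilbert space*, Arch. Math. (Brno) **55** (2019), 167–194.

[12] Latafat, P., Themelis, A., Villa, S., Patrinos, P., *On the convergence of proximal gradient methods for convex simple bilevel optimization*, arXiv:2305.03559.

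[13] Lazar, A.J., Wulbert, D.E., Morris, P.D., *Continuous selections for metric projections*, J. Funct. Anal. **3** (1969), 193–216.

[14] Meir, A., Keeler, E., *A theorem on contraction mappings*, J. Math. Anal. Appl. **28** (1969), 326–329.

[15] Moudafi, A., *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[16] Nemirovsky, A.S., *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.

[17] Rudin, W., *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[18] Solodov, M., *An explicit descent method for bilevel convex optimization*, J. Convex Anal. **14** (2007), 227–237.

[19] Suzuki, T., *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[20] Vinokurov, V.A., *On the concept of regularizability of discontinuous mappings*, Zh. Vychisl. Mat. Mat. Fiz. **11** (1971), 1097–1112.

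[21] Xu, H.K., *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[22] Zhang, H., Chen, L., Xu, J., Zhang, J., *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
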